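\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\spn}{\mathrm{sp}}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\Est}{\textsc{Est}}
\newcommand{\Lift}{\textsc{Lift}}
\newcommand{\Solve}{\textsc{Solve}}

\begin{document}

\title{Model-Free Global Mean-Variance Optimization\\ at the Cost of One Markov Decision Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Steady-state mean-variance optimization in a Markov decision process (MDP) can have many local optima. Xia and Ma reduced it to a family of standard MDPs indexed by a pseudo mean, and asked for reinforcement learning algorithms based on this reduction. We show that the whole family can be learned for the price of one member, up to logarithmic factors. We assume $S$ states, $A$ actions, known rewards in $[0,1]$, a simulator of the transitions, and a known bound $H$ on the optimal bias spans of the normalized family. A finite bound exists for every weakly communicating MDP. For every risk weight $\beta\ge0$ and every $\eps\in(0,1)$, our algorithm finds with high probability a deterministic policy within $(1+\beta)\eps$ of the global optimum. It uses $\tilde O(SAH/\eps^2)$ samples and arithmetic operations, and it stores $\tilde O(SA)$ numbers. For $S,A\ge2$, $H\ge6$ and $\eps\le1/330$, every algorithm needs $\Omega(SAH/\eps^2)$ samples. Thus the sample size and the running time are both minimax optimal up to logarithms, and no transition model is stored. The upper bound extends to the discounted criterion. For unichain MDPs with a corresponding span bound, it also extends to estimating the entire attainable mean-variance region.
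\end{abstract}

\section{Introduction}

The mean-variance criterion of Markowitz \cite{Mar} is a standard way to weigh return against risk. In a dynamic system, the deviation of each reward is measured from a mean that depends on the whole policy. The criterion therefore has no Bellman equation, and a locally optimal policy need not be globally optimal.

When the model is known, the steady-state problem has been studied through mathematical programming \cite{FKL,Sob}, through approximation schemes \cite{BCFK}, and through policy iteration for local optima \cite{Xia16,Xia20}. Xia and Ma \cite{XM} obtained a global algorithm. They replace the mean by a free parameter $y$, the \emph{pseudo mean}. Each $y$ gives a standard MDP $\mathcal M(y)$, and the best of these MDPs solves the original problem. Their algorithm needs the transition kernel, and their bound on the number of MDPs solved is exponential in the number of states. They name reinforcement learning and discounted MDPs as two directions for further work.

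Learning algorithms for variance criteria are mostly gradient or alternating methods, with guarantees of stationarity or improvement \cite{PG,Xie,Bisi,ZLW}. Zhong et al.\ \cite{Zhong} study global convergence of an actor-critic method for a variance-constrained problem, under assumptions on function approximation. These works do not determine the optimal cost of reaching a global optimum.

For standard MDPs this cost is well understood. With a simulator, the average reward can be optimized to accuracy $\eps$ with $\tilde\Theta(SAH/\eps^2)$ samples, where $H$ bounds the span of the optimal bias \cite{JS,WWY,ZC24}. Variance reduction gives model-free methods, which keep only a few numbers per state-action pair \cite{Sid,Wai,JKSW,LBC}. Several recent preprints address optimal model-free rates for a single MDP \cite{ZC26,TH26,LT26}.

These results can be combined directly with a grid of about $\eps^{-1/2}$ pseudo means. Solving the grid points separately costs $\tilde O(SAH\eps^{-5/2})$ samples and operations. A union bound shows that one set of samples can serve the whole grid. However, one must then store an empirical model or one table per grid point, and the computation is still repeated at every point. This suggests that global optimality has a polynomial price in at least one resource.

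In this paper, we prove that it has no such price. Suppose that the rewards are known and lie in $[0,1]$, that a simulator is available, and that $H$ is a known bound on the normalized optimal bias spans of the MDPs $\mathcal M(y)$. Theorem~\ref{thm:mv} reaches accuracy $(1+\beta)\eps$ with $\tilde O(SAH/\eps^2)$ samples and operations and $\tilde O(SA)$ memory. Theorem~\ref{thm:low} gives a matching lower bound on samples for every $\beta$, when $S,A\ge2$, $H\ge6$ and $\eps\le1/330$. The upper bound follows from Theorem~\ref{thm:tree}, which solves a general tree of related MDPs simultaneously.

The algorithm bisects the range of pseudo means and passes a table of reduced costs from each interval to its two halves. This follows the multilevel idea of Heinrich and Sindambiwe \cite{HS} for parametric integration. The usual multilevel argument needs nearby parameters to have nearby solutions. That fails here, because the optimal bias can jump by order $H$ at a critical value of $y$. We use a different small quantity. On an interval of length $2^{-k}$, the policies that matter have average reduced cost $O(2^{-k})$. We show that this makes the interval cheaper by a factor of about $2^{-k}$, which offsets the number of intervals.

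We also use total variance bounds \cite{AMK}, monotone variance reduction \cite{Sid}, truncated updates \cite{JKSW}, potential shaping \cite{NHR}, an estimator in the style of Catoni \cite{Cat}, and the reduction to discounting \cite{WWY,ZC24}. We claim no novelty for the special case of a single MDP, where our inner routine may overlap with \cite{ZC26,TH26,LT26}.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:main} gives the algorithm and both bounds. Section~\ref{sec:inv} applies them to inventory control, and Section~\ref{sec:end} concludes.

\section{Problem Formulation}\label{sec:model}

Consider an MDP with $S$ states, at most $A$ actions per state, transition probabilities $p(j|i,a)$, and rewards $r(i,a)\in[0,1]$. A \emph{table} is a real function of the state-action pair $(i,a)$. A vector $u$ on the states is also regarded as the table $u(i)$, and $Pu$ is the table $\sum_jp(j|i,a)u(j)$. Inequalities, products and maxima are taken entrywise. We write $\|\cdot\|$ for the maximum norm and $\spn(f)=\max f-\min f$.

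Let $\mathcal D$ be the set of stationary deterministic policies. For $d\in\mathcal D$, let $P^d$ be its transition matrix and $\pi^d_i$ the Ces\`aro limit of the state distribution from initial state $i$. For a table $f$, put $f^d(j)=f(j,d(j))$ and $\langle f\rangle^d_i=\pi_i^df^d$. The steady-state mean, variance and objective are
\[
\mu_i^d=\langle r\rangle_i^d,\qquad \sigma_i^d=\langle (r-\mu_i^d)^2\rangle_i^d,\qquad \eta_i^d=\beta\sigma_i^d-\mu_i^d,
\]
where $\beta\ge0$. In a unichain MDP they do not depend on $i$.

We normalize the cost of the pseudo problem $\mathcal M(y)$ as
\[
c_y=\frac{\beta(r-y)^2-r}{1+\beta},\qquad y\in[0,1].
\]
Expanding the square gives
\begin{equation}\label{eq:span}
\spn(c_y)\le1,\qquad \spn(c_y-c_{y'})\le2|y-y'|,
\end{equation}
and the distortion identity of \cite{Xia16,XM},
\begin{equation}\label{eq:dist}
(1+\beta)\langle c_y\rangle_i^d=\eta_i^d+\beta(y-\mu_i^d)^2 .
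\end{equation}

Call a table $c$ \emph{$H$-regular} if there are a scalar $F(c)$ and a vector $g$ such that
\begin{equation}\label{eq:acoe}
F(c)+g(i)=\min_a\{c(i,a)+Pg(i,a)\}\ \ \text{for all }i,\qquad \spn(g)\le H.
\end{equation}
Averaging \eqref{eq:acoe} against $\pi_i^d$ shows that $F(c)=\min_d\langle c\rangle^d_i$ for every $i$.

\begin{assumption}\label{ass}
A number $H\ge1$ is known such that $c_y$ is $H$-regular for every $y\in[0,1]$.
\end{assumption}

In a weakly communicating MDP, \eqref{eq:acoe} is solved by the bias of some deterministic policy \cite[Chapters 8--10]{Put}. There are finitely many such policies, so a finite $H$ exists. This covers the unichain model of \cite{XM}. In a communicating MDP, one may take $H$ to be the diameter \cite{BT}. No mixing condition is imposed on suboptimal policies.

By \eqref{eq:dist}, the global optimum is independent of the initial state and equals
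\[
\eta^*=\min_{d\in\mathcal D}\eta_i^d=(1+\beta)\min_{y\in[0,1]}F(c_y).
\]

The learner knows $r$ but not $p$. A \emph{query} at $(i,a)$ returns a fresh sample from $p(\cdot|i,a)$. A \emph{sweep} consists of one query at every pair. The learning problem is
\[
\text{(P1):}\qquad\text{find } d\in\mathcal D\text{ with }\ \eta_i^d\le\eta^*+(1+\beta)\eps\ \text{ for all }i .
\]
Time is counted in queries and arithmetic operations, and memory in stored numbers. The notation $\tilde O$ hides powers of $\log(2SAH/(\eps\delta))$, where $\delta$ is the failure probability.

\section{Main Results}\label{sec:main}

Fix $\eps,\delta\in(0,1)$ and round $H$ up to a power of two. Let $L$ be the least power of two with $L\ge3H/\eps$, and set
\[
\gamma=1-1/L,\qquad K=2\log_2L,\qquad \theta=1/(300K).
\]
Thus $L\ge4$ and $K\ge4$. A confidence parameter $\iota\ge1$ is chosen in Theorem~\ref{thm:tree}.

For a table $z$, let $V_z^d=(I-\gamma P^d)^{-1}z^d$ and $V_z=\min_dV_z^d$. One policy attains this minimum at all states; we call it \emph{optimal for $z$}. We use three elementary facts:
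\begin{gather}
V^d_{z+\gamma Pu-u}=V_z^d-u,\label{eq:shape}\\
\langle c\rangle_i^d=\pi_i^dV_c^d/L,\label{eq:avg}\\
\|V_c-LF(c)\|\le H\quad\text{if $c$ is $H$-regular}.\label{eq:disc}
\end{gather}
The first two follow from the definition of $V_z^d$. For the third, $LF(c)+g-\min g$ is a supersolution of the discounted Bellman equation, and $LF(c)+g-\max g$ is a subsolution. Note that \eqref{eq:shape} gives $u\le V_z$ whenever $u\le z+\gamma Pu$.

All sampling is done by one estimator. For a vector $w$, define the table
\begin{equation}\label{eq:gamma}
\Gamma_w(i,a)=\sum_jp(j|i,a)\big(w(j)-w(i)\big)^2,\qquad\text{so that}\quad \Gamma_w=P(w^2)-w^2+2w(w-Pw).
\end{equation}
The procedure $\Est(w,W,\Delta)$ makes $n=\lceil\iota W/(\theta^2\Delta)\rceil$ fresh sweeps. If $j_1,\dots,j_n$ are the samples at $(i,a)$ and $X_s=w(j_s)-w(i)$, it returns
\[
q(i,a)=w(i)+\frac1n\sum_{s=1}^n\Big(X_s-\frac\theta WX_s^2\Big)-\theta\Delta .
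\]
Only a running sum is stored for each pair.

\begin{lemma}[One-sided estimation]\label{lem:est}
If $0\le w\le W$, then with probability at least $1-2SAe^{-\iota}$,
\begin{equation}\label{eq:est}
0\le Pw-q\le\theta\,(4\Gamma_w/W+2\Delta).
\end{equation}
\end{lemma}

\begin{proof}
For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$ and $e^{-x+x^2}\le1-x+4x^2$. Apply these to $x=\lambda X_s$, where $\lambda=\theta/W$. By the exponential Markov inequality, with probability at least $1-2e^{-\iota}$,
\[
\E X_1-4\lambda\E X_1^2-\frac{\iota}{\lambda n}\le\frac1n\sum_s(X_s-\lambda X_s^2)\le\E X_1+\frac{\iota}{\lambda n}.
\]
Here $\E X_1=Pw(i,a)-w(i)$, $\E X_1^2=\Gamma_w(i,a)$ and $\iota/(\lambda n)\le\theta\Delta$. A union bound over the pairs completes the proof.
\end{proof}

Call a run \emph{good} if \eqref{eq:est} holds in every call of $\Est$ whose argument satisfies $0\le w\le W$. The next two lemmas are deterministic statements about good runs. They therefore apply to policies that depend on the samples.

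The procedure $\Lift(z,Y)$ takes a nonnegative table with $V_z\le Y$ and computes a rough lower approximation of $V_z$. Put $\Delta=Y/L$, $T=2L$, $u_0=0$ and $q_0=0$. For $t=1,\dots,T$, let $\ell$ be the largest power of two dividing $t$, and set
\begin{align}
u_t(i)&=\min\Big\{\gamma u_{t-1}(i)+\Delta,\ \min_a\big[z(i,a)+\gamma q_{t-1}(i,a)\big]\Big\},\label{eq:u}\\
q_t&=\max\big\{q_{t-1},\ q_{t-\ell}+\Est(u_t-u_{t-\ell},\ell\Delta,\Delta)\big\}.\label{eq:q}
\end{align}
The output is $(u_T,q_T)$.

Round $t$ uses $\lceil\iota\ell/\theta^2\rceil$ sweeps, so the total is $O(\iota LK^3)$. After round $t$, the only pairs $(u_s,q_s)$ still needed are those where $s$ arises from $t$ by clearing some number of its lowest binary digits. Hence $O(K)$ tables suffice.

\begin{lemma}[Lifting]\label{lem:lift}
Let $z\ge0$ and $V_z\le Y$. In a good run, the output $(u,q)$ of $\Lift(z,Y)$ satisfies
\[
u\ge0,\qquad q\le Pu,\qquad z+\gamma q-u\ge0,\qquad V_z-u\le Y/4 .
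\]
\end{lemma}

\begin{proof}
\emph{Step 1: monotonicity.} We claim that $0\le u_t\le Y$ and $u_t\le z+\gamma q_t$. This is true for $t=0$. If it holds at $t-1$, both terms in \eqref{eq:u} are at least $u_{t-1}(i)$, and the first is at most $\min\{u_{t-1}(i)+\Delta,Y\}$. Also $u_t\le z+\gamma q_{t-1}\le z+\gamma q_t$. This proves the claim and shows that $0\le u_t-u_{t-1}\le\Delta$.

Therefore \eqref{eq:est} applies to every call in \eqref{eq:q}. A second induction gives $e_t:=Pu_t-q_t\ge0$, and hence
\begin{equation}\label{eq:sub}
u_t\le z+\gamma Pu_t .
\end{equation}
It remains to bound $V_z-u_T$.

A \emph{block} is a pair $(s,\ell)$, where $\ell<T$ is a power of two and $0\le s<T$ is a multiple of $2\ell$. Its \emph{increment} is $w=u_{s+\ell}-u_s$, and its \emph{window} is $\{s+\ell,\dots,s+2\ell-1\}$. The blocks whose windows contain $t$ correspond to the nonzero binary digits of $t$. Unrolling \eqref{eq:q} gives, for $t<T$,
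\begin{equation}\label{eq:blocks}
e_t\le\sum_{\text{blocks whose window contains }t}\theta\Big(\frac{4\Gamma_w}{\ell\Delta}+2\Delta\Big).
\end{equation}

\emph{Step 2: an auxiliary chain.} Regard the run as fixed, and fix a state $I_T$. Define random states $I_{T-1},\dots,I_0$ as follows. Given $I_{t+1}=i$, step $t$ is \emph{idle} if $u_{t+1}(i)=\gamma u_t(i)+\Delta$, and then $I_t=i$. Otherwise the step is \emph{active}. In that case choose an action $a$ with
\begin{equation}\label{eq:active}
u_{t+1}(i)=z(i,a)+\gamma Pu_t(i,a)-\gamma e_t(i,a),
\end{equation}
and draw $I_t$ from $p(\cdot|i,a)$.

For a table $f$, let $[f]_t$ be the expectation of $f(I_{t+1},a)$ times the indicator that step $t$ is active. Put $x_t=[e_t]_t$ and $x=\sum_{t<T}x_t$. We have $V_z\le z+\gamma PV_z$, and also $V_z\le\gamma V_z+\Delta$ because $V_z\le Y$. Using the first inequality at active steps and the second at idle steps gives
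\[
\E(V_z-u_{t+1})(I_{t+1})\le\gamma\,\E(V_z-u_t)(I_t)+x_t .
\]
Consequently,
\begin{equation}\label{eq:gap}
(V_z-u_T)(I_T)\le\gamma^TY+x\le e^{-2}Y+x .
\end{equation}

\emph{Step 3: the error of one block.} Fix a block, and let $\sum'$ denote summation over its window. Put $b=z+\gamma Pu_s-u_s$. By \eqref{eq:sub} at times $s$ and $s+\ell$, we have $b\ge0$ and
\[
w-Pw\le w-\gamma Pw\le b .
\]
Since $0\le w\le\ell\Delta$, identity \eqref{eq:gamma} gives $\Gamma_w\le P(w^2)-w^2+2\ell\Delta\,b$. The terms in $w^2$ telescope along the chain, because idle steps do not move. Thus
\[
{\sum}'[\Gamma_w]_t\le\ell^2\Delta^2+2\ell\Delta\,{\sum}'[b]_t .
\]

Let $f_t=u_t-u_s$. For $s\le t\le s+2\ell$ we have $0\le f_t\le\min\{2\ell\Delta,Y\}$. At the pair used in an active step, \eqref{eq:active} gives
\[
b=f_{t+1}-\gamma Pf_t+\gamma e_t\le f_{t+1}-Pf_t+\Delta+e_t .
\]
At an idle step, $f_{t+1}(i)-f_t(i)\ge0$. Hence
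\[
[b]_t\le\E f_{t+1}(I_{t+1})-\E f_t(I_t)+\Delta+x_t .
\]
Telescoping yields $\sum'[b]_t\le3\ell\Delta+\sum'x_t$, and so $\sum'[\Gamma_w]_t\le7\ell^2\Delta^2+2\ell\Delta\sum'x_t$. Through \eqref{eq:blocks}, this block therefore contributes at most $\theta(30\ell\Delta+8\sum'x_t)$ to $x$.

\emph{Step 4: summation.} For each $\ell$, the windows are disjoint and have total length $L$. There are $\log_2T\le K$ values of $\ell$. Thus $x\le K\theta(30Y+8x)$, which gives $x\le0.11Y$. Since $e^{-2}+0.11<1/4$, the result follows from \eqref{eq:gap}.
\end{proof}

We next raise the accuracy. Let $W/E\ge2$ be a power of two. The procedure $\Solve(z,W,E)$ starts from $u=0$ and $q=0$. For $Y=W,W/2,\dots,2E$, it performs
\begin{gather*}
(w,q')\leftarrow\Lift(z+\gamma q-u,\,Y),\qquad u\leftarrow u+w,\\
q\leftarrow\max\big\{q+q',\ \Est(u,W,Y/(2L))\big\}.
\end{gather*}
It returns $u$ and the \emph{reduced cost table} $z'=z+\gamma q-u$. The number of sweeps is
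\begin{equation}\label{eq:cost}
O\big(\iota LK^3\log(W/E)+\iota LK^2\,W/E\big).
\end{equation}
The dependence on $W/E$ is linear rather than quadratic. The next lemma shows that this is enough when $V_z$ has a small span.

\begin{lemma}[Reduction of a cost table]\label{lem:solve}
Let $z\ge0$, $V_z\le W$ and $\spn(V_z)\le8E$. In a good run, the output of $\Solve(z,W,E)$ satisfies $0\le u\le W$, $z'\ge0$ and $V_{z'}\le E$. Moreover, there is a table $e\ge0$ such that, for every $d\in\mathcal D$,
\begin{equation}\label{eq:solve}
V_z^d=u+V_{z'}^d+\gamma V_e^d,\qquad \|V_e^d\|\le\theta E\big(38+72\|V_z^d\|/W\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $z'=z+\gamma q-u$ and $e=Pu-q$ for the current iterates. The identity in \eqref{eq:solve} always holds, by \eqref{eq:shape}. We prove that at the start of stage $Y$,
\[
\text{(i) } u,e,z'\ge0,\qquad\text{(ii) } V_z-u\le Y,\qquad\text{(iii) } V_z-u\le V_{z'}+Y/4 .
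\]
These statements are clear initially. Note that (i) implies $0\le V_{z'}\le V_z-u$.

By (i) and (ii), Lemma~\ref{lem:lift} applies. Its output satisfies $V_z-u-w\le V_{z'}-w+Y/4\le Y/2$. It also satisfies $q+q'\le P(u+w)$ and $z+\gamma(q+q')-(u+w)\ge0$. Put $Y'=Y/2\ge E$. The new $u$ thus satisfies
\[
0\le u\le V_z\le W,\qquad V_z-u\le Y',\qquad \spn(u)\le8E+Y'\le9Y' .
\]
Lemma~\ref{lem:est} now shows that the update of $q$ preserves (i), and that
\[
e\le\theta(4\Gamma_u/W+2Y'/L).
\]

Let $\bar u=u-\min u$. Then $0\le\bar u\le9Y'$ and $\bar u^2\le9Y'W$. Also $u-Pu\le u-\gamma Pu\le z$. Applying \eqref{eq:gamma} to $\bar u$ gives
\[
\Gamma_u\le\big(\gamma P(\bar u^2)-\bar u^2\big)+9Y'W/L+18Y'z .
\]
By \eqref{eq:shape}, $V^d_{\Gamma_u}\le9Y'W+18Y'V_z^d$ for every $d$. Therefore
\begin{equation}\label{eq:stage}
\|V_e^d\|\le\theta Y'\big(38+72\|V_z^d\|/W\big).
\end{equation}

To obtain (iii) for $Y'$, let $d$ be optimal for the new $z'$ and put $\rho=\|V_e^d\|$. Then
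\[
V_z\le V_z^d\le u+V_{z'}+\rho\le W+\rho .
\]
By \eqref{eq:stage}, $\rho\le110\theta Y'+36\theta\rho$. Since $\theta\le1/1200$, we get $\rho\le Y'/4$, which proves (iii).

After the last stage $Y'=E$, and (i), (ii) and \eqref{eq:stage} give the lemma.
\end{proof}

We can now solve many related MDPs together. A \emph{cost tree} is a rooted tree whose leaves all have depth $K$. Each node $v$ carries an $H$-regular table $c_v$, and
\begin{equation}\label{eq:tree}
\spn(c_v-c_{\mathrm{parent}(v)})\le2^{-k}\qquad\text{if $v$ has depth }k.
\end{equation}
For the root, the parent's table is taken to be zero. We assume that the nodes can be generated during a traversal, and that each table entry can be evaluated in $O(1)$ operations. Let $N_k$ be the number of nodes at depth $k$, and put
\[
N=\sum_kN_k,\qquad W_k=2^{1-k}L,\qquad E_k=\min\{H,W_k/4\}.
\]

\begin{algorithm}[htbp]
\caption{Model-free solution of a cost tree.}\label{alg}
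\begin{algorithmic}[1]
\State \textbf{Input:} a cost tree and a simulator. Give the root's parent $z'=0$ and $h=0$.
\For{each node $v$ in depth-first order, with depth $k$ and parent $v^-$}
\State $m_v\gets\min(c_v-c_{v^-})$, \quad $z_v\gets z'_{v^-}+c_v-c_{v^-}-m_v$.
\State $(u_v,z'_v)\gets\Solve(z_v,W_k,E_k)$, \quad $h_v\gets h_{v^-}+Lm_v+u_v$.
\If{$v$ is a leaf}
\State output $G_v=(\max h_v-H)/L$ and a policy $d_v$ with $d_v(i)\in\arg\min_az'_v(i,a)$.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tree}
Let $\iota=\ln(6SALKN/\delta)$. With probability at least $1-\delta$, Algorithm~\ref{alg} satisfies
\[
G_v\le F(c_v)\le\langle c_v\rangle_i^{d_v}\le G_v+\eps
\]
for every leaf $v$ and every initial state $i$. It makes
\begin{equation}\label{eq:total}
O\Big(\iota K^2\,\frac H\eps\sum_{k=0}^KN_k\Big(K^2+\frac{2^{-k}}\eps\Big)\Big)
\end{equation}
sweeps, with $O(SA)$ operations per sweep. Its working memory is $O(SAK)$ numbers.
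\end{theorem}

\begin{proof}
We have $W_k/E_k\le4+2^{1-k}L/H$ and $\log_2(W_k/E_k)\le K$. Summing \eqref{eq:cost} over the nodes gives \eqref{eq:total}. Only the tables on the current path and those inside one call of $\Solve$ are stored. There are at most $3LKN$ calls of $\Est$, each with fresh samples. By Lemma~\ref{lem:est}, the run is good with probability at least $1-\delta$.

Fix a good run and a path from the root to a leaf. Index all objects on this path by depth. Suppose that the hypotheses of Lemma~\ref{lem:solve} hold at depths $0,\dots,n$, and let $e_k$ be the error table at depth $k$. Adding the identities in \eqref{eq:solve} gives, for every $d$,
\begin{equation}\label{eq:path}
V_{c_n}^d=h_n+V^d_{z_n'}+\gamma\sum_{k\le n}V^d_{e_k}.
\end{equation}
The last two terms are nonnegative, so $h_n\le V_{c_n}$.

\emph{Accumulated error.} We claim that
\begin{equation}\label{eq:claim}
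\|V^d_{z'_n}\|\le W_n+H\quad\Longrightarrow\quad\rho:=\sum_{k\le n}\|V_{e_k}^d\|\le H .
\end{equation}
Indeed, $z'_k\le z_{k+1}$ and $u_k\le W_k$. Applying the identity in \eqref{eq:solve} at depths $k,\dots,n$ gives
\[
\|V_{z_k}^d\|\le(W_k+\dots+W_n)+(W_n+H)+\rho=2W_k+H+\rho .
\]
Since $E_k\le H$ and $E_k\le W_k/4$, the inequality in \eqref{eq:solve} yields
\[
\|V^d_{e_k}\|\le\theta\big(182E_k+18(H+\rho)\big)\le\theta(200H+18\rho).
\]
Summing over $k$ and using $(K+1)\theta\le1/240$, we get $\rho\le(200H+18\rho)/240$. This proves \eqref{eq:claim}.

\emph{The hypotheses propagate.} At the root, $0\le z_0\le1$, so $V_{z_0}\le W_0$. By \eqref{eq:disc}, $\spn(V_{z_0})\le\min\{2H,W_0\}\le8E_0$.

At depth $n+1$, condition \eqref{eq:tree} gives $z_{n+1}\ge0$ and
\[
V_{z_{n+1}}\le E_n+2^{-n-1}L\le W_{n+1}.
\]
If $E_{n+1}=W_{n+1}/4$, the span condition follows at once. Otherwise $E_{n+1}=H$, and we argue in two steps.

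First take $d$ optimal for $z'_n$. Then \eqref{eq:path} and \eqref{eq:claim} give $V_{c_n}-2H\le h_n\le V_{c_n}$. By \eqref{eq:disc}, $\spn(h_n)\le4H$.

Second, \eqref{eq:path} and the definition of $z_{n+1}$ show that, for every $d$,
\[
V^d_{c_{n+1}}=h_n+Lm_{n+1}+V^d_{z_{n+1}}+\gamma\sum_{k\le n}V_{e_k}^d .
\]
A policy optimal for $z_{n+1}$ satisfies the premise of \eqref{eq:claim}, since $z'_n\le z_{n+1}$. Using this policy for the upper bound, and nonnegativity of the errors for the lower bound, we obtain
\[
0\le V_{c_{n+1}}-h_n-Lm_{n+1}-V_{z_{n+1}}\le H .
\]
Hence $\spn(V_{z_{n+1}})\le2H+4H+H\le8E_{n+1}$. By induction, Lemma~\ref{lem:solve} applies along the whole path.

\emph{The leaf.} Let $d$ be the output policy. Since $z'_K\ge0$,
\[
z'_K(i,d(i))=\min_az'_K(i,a)\le V_{z'_K}(i)\le E_K .
\]
Thus $V^d_{z'_K}\le LE_K\le2^{-K}L^2/2\le H$. By \eqref{eq:path} and \eqref{eq:claim}, $V_{c_K}^d\le h_K+2H$. Now \eqref{eq:avg} gives
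\[
\langle c_K\rangle_i^d\le G+3H/L\le G+\eps .
\]
Finally, $h_K\le V_{c_K}\le LF(c_K)+H$ gives $G\le F(c_K)$.
\end{proof}

\noindent\textbf{Remark 1.} Up to logarithms, a node at depth $k$ costs $H/\eps+2^{-k}H/\eps^2$ sweeps. A binary tree has $2^k$ such nodes. As long as there are $O(1/\eps)$ leaves, each entire level costs no more than the root.

\medskip
The pseudo mean provides exactly such a tree.

\begin{theorem}[Global mean-variance learning]\label{thm:mv}
Let Assumption~\ref{ass} hold, with $\beta\ge0$ and $\eps,\delta\in(0,1)$. There is an algorithm that, with probability at least $1-\delta$, solves (P1) and estimates $\eta^*$ to within $(1+\beta)\eps$. It uses
\[
O\Big(\frac{SAH}{\eps^2}\,\log^5\frac{2H}\eps\,\log\frac{2SAH}{\eps\delta}\Big)
\]
queries and operations, and it stores $O(SA\log(2H/\eps))$ numbers.
\end{theorem}

\begin{proof}
Use Algorithm~\ref{alg} with accuracy $\eps/2$, and let $J=\lceil\frac12\log_2(1/\eps)\rceil\le K$. Label the root by $y=1/2$. For $1\le k\le J$, give each node $y$ at depth $k-1$ the two children $y\pm2^{-k-1}$. From depth $J$ on, give each node a single child with the same label. A node labeled $y$ carries $c_y$.

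By \eqref{eq:span}, this is a cost tree. It has $N_k\le\min\{2^k,2/\sqrt\eps\}$, so \eqref{eq:total} gives the stated cost. During the traversal, retain only the leaf $\hat y$ with the smallest $G$ and its policy $\hat d$.

Fix an initial state $i$ and a policy $d^*$ with $\eta_i^{d^*}=\eta^*$. Some leaf $y$ lies within $2^{-J-1}\le\sqrt\eps/2$ of $\mu_i^{d^*}$. By \eqref{eq:dist} and Theorem~\ref{thm:tree},
\[
\frac{\eta^*}{1+\beta}\le\frac{\eta_i^{\hat d}}{1+\beta}\le\langle c_{\hat y}\rangle_i^{\hat d}\le G_{\hat y}+\frac\eps2\le F(c_y)+\frac\eps2\le\frac{\eta^*}{1+\beta}+\frac{3\eps}4 .
\]
Thus $\hat d$ solves (P1), and $(1+\beta)G_{\hat y}$ is the required estimate.
\end{proof}

No algorithm can do substantially better, even with unlimited memory. The proof adapts the usual hard instances for standard MDPs \cite{AMK,JS}.

\begin{theorem}[Lower bound]\label{thm:low}
Let $S,A\ge2$, $H\ge6$, $\beta\ge0$ and $0<\eps\le1/330$. Suppose an algorithm solves (P1) with probability at least $0.9$ on every unichain MDP of this size that satisfies Assumption~\ref{ass}. Then on some such MDP its expected number of queries is $\Omega(SAH/\eps^2)$, with an absolute constant.
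\end{theorem}

\begin{proof}
Put $n=S-1$ and $\zeta=330\eps\le1$. State $0$ has reward $0$, and states $1,\dots,n$ have reward $1$. Under any action, state $0$ moves with probability $6/H$ to a uniformly chosen other state, and otherwise stays. Each state $i\ge1$ has one special action $a^*(i)$. It moves to $0$ with probability $2/((1+\zeta)H)$ under this action and $2/H$ under the others, and otherwise stays.

Under every policy, state $0$ is reached in expected time at most $H$. The MDP is therefore unichain. A solution of \eqref{eq:acoe} is given by $g(i)-g(0)=\E_i\sum_{t<\tau_0}(c-F(c))$ along a minimizing policy, where $\tau_0$ is the hitting time of $0$. Since $\spn(c_y)\le1$, Assumption~\ref{ass} holds. This remains true if a state has no special action.

If $d$ uses the special action in a fraction $x$ of the states $1,\dots,n$, then
\[
\mu^d=1-\frac1{4+3x\zeta}\ge\frac34,\qquad\eta^d=\beta\mu^d(1-\mu^d)-\mu^d .
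\]
On $[3/4,1]$, the derivative of $\eta$ with respect to $\mu$ is at most $-(1+\beta)/2$. Hence $\eta^d-\eta^*\ge(1+\beta)\zeta(1-x)/33$, and solving (P1) requires $x\ge0.9$.

Draw the actions $a^*(i)$ independently and uniformly. Let $Q$ bound the expected number of queries, and put $M=10Q/n$. The output has $\E x\ge0.81$. By Markov's inequality and averaging, there is a state $i$ for which, with probability at least $0.71$, we have $d(i)=a^*(i)$ and at most $M$ queries are made at $i$.

Stop the algorithm when it is about to exceed $M$ queries at $i$. Compare the case $a^*(i)=a$ with the null case in which $i$ has no special action. A query at $(i,a)$ contributes relative entropy at most $3\zeta^2/H$, by the chi-square bound for Bernoulli laws. Other queries contribute nothing. Apply the chain rule and Pinsker's inequality under the null law, and average over $a$ using Jensen's inequality. This gives
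\[
0.71\le\frac1A+\sqrt{\frac{3M\zeta^2}{2AH}} .
\]
Thus $M=\Omega(AH/\zeta^2)$ and $Q=\Omega(SAH/\eps^2)$.
\end{proof}

The same algorithm handles the discounted per-step criterion of \cite{FKL,Bisi}.

\begin{corollary}[Discounted MDPs]
Consider any finite MDP with known rewards in $[0,1]$, a discount factor $\alpha\in(0,1)$, and an initial distribution $\nu$ that can be sampled. Define the mean and variance of $r$ under the occupation measure $(1-\alpha)\nu(I-\alpha P^d)^{-1}$. Then Theorem~\ref{thm:mv} holds for this criterion with $H=1/(1-\alpha)$.
\end{corollary}

\begin{proof}
Simulate the kernel $\alpha p(\cdot|i,a)+(1-\alpha)\nu$. Under policy $d$, its unique stationary distribution is the given occupation measure. Let $g$ be the optimal $\alpha$-discounted value of $c_y$ in the original MDP. Then $\spn(g)\le1/(1-\alpha)$, and $g$ solves \eqref{eq:acoe} for the new kernel with $F=(1-\alpha)\nu g$.
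\end{proof}

One can also estimate all attainable trade-offs at once, including those that no weight $\beta$ selects.

\begin{corollary}[The mean-variance region]\label{cor:region}
Suppose that the MDP is unichain and that $(r\cos2\pi\phi+r^2\sin2\pi\phi)/10$ is $H$-regular for every $\phi\in[0,1]$. With the query, time and working-memory bounds of Theorem~\ref{thm:mv}, one can output $O(1/\eps)$ numbers that describe a planar set. With probability at least $1-\delta$, this set is within Hausdorff distance $45\eps$ of the set of pairs $(\mu,\sigma)$ attained by stationary randomized policies.
\end{corollary}

\begin{proof}
Use the bisection tree of Theorem~\ref{thm:mv} for $\phi$, now with $J=\lceil\log_2(1/\eps)\rceil$ and accuracy $\eps$. The tables satisfy \eqref{eq:span}, and $N_k\le\min\{2^k,2/\eps\}$. Thus \eqref{eq:total} gives the same cost.

In a unichain MDP, the attainable pairs of first and second moments form the convex hull $\Omega$ of the pairs of deterministic policies \cite[Chapter 8]{Put}. Let $n_\phi=(\cos2\pi\phi,\sin2\pi\phi)$ and
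\[
\hat\Omega=\{x\in[0,1]^2:\ n_\phi\cdot x\ge10G_\phi\ \text{ for every leaf }\phi\}.
\]
Theorem~\ref{thm:tree} gives $\Omega\subseteq\hat\Omega$.

Let $x\in\hat\Omega$ be at distance $s>0$ from $\Omega$. There is a unit vector $n$ with $n\cdot(x'-x)\ge s$ for all $x'\in\Omega$. Some leaf direction $n_\phi$ is within $\pi\eps$ of $n$. Therefore
\[
s-\sqrt2\,\pi\eps\le\min_{x'\in\Omega}n_\phi\cdot(x'-x)\le10\eps,
\]
so $s\le15\eps$. Finally, apply the map $(x_1,x_2)\mapsto(x_1,x_2-x_1^2)$, which is $3$-Lipschitz on $[0,1]^2$.
\end{proof}

\noindent\textbf{Remark 2.} Replacing $c_y$ by $(r-y)^2$ in Assumption~\ref{ass} and Theorem~\ref{thm:mv} gives variance minimization to accuracy $\eps$. Likewise, suppose the tables $(y-r)^+-\alpha y$ are $H$-regular for $y\in[0,1]$. The tree of Corollary~\ref{cor:region} then maximizes the steady-state lower-tail CVaR at level $\alpha$ to accuracy $2\eps/\alpha$, by the formula of Rockafellar and Uryasev \cite{RU}.

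\medskip
\noindent\textbf{Remark 3.} The algorithm only requests complete sweeps. Suppose a given behavior policy visits all state-action pairs within expected time $t_{\rm cov}$ from any state. The transitions recorded at the first visits form a sweep. Theorem~\ref{thm:mv} can then be run on a single trajectory of expected length $\tilde O(t_{\rm cov}H/\eps^2)$.

\section{Inventory Example}\label{sec:inv}

We evaluate $H$ for the lost-sales model used in the experiments of \cite{XM}, with rewards rescaled to $[0,1]$. The stock is $s\in\{0,\dots,C\}$. It is raised to a level $s'\in\{s,\dots,C\}$ and then falls to $(s'-\xi)^+$. The demand $\xi$ is binomial with parameters $C$ and $p>0$. The model is unichain, so \eqref{eq:acoe} has a solution $g$ for every cost table of span at most one.

State $0$ can choose the same level $s'$ as any other state. Hence $g(0)\le g(s)+1$. Ordering nothing gives $g(s)\le1+\E g((s-\xi)^+)$. Iterating until the stock is empty yields $g(s)\le g(0)+\E\tau$, where $\tau$ is the depletion time. The cumulative demand at time $\tau$ is less than $2C$, so Wald's identity gives $\E\tau\le2/p$. Thus
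\[
H=1+2/p
\]
is valid for every capacity and every $\beta$.

Lemma~\ref{lem:est} does not require independence between different pairs. One uncensored demand observation therefore supplies a whole sweep. With known rewards and a known lower bound $p_0\le p$, Theorem~\ref{thm:mv} solves (P1) from $\tilde O(1/(p_0\eps^2))$ observations in $\tilde O(C^2/(p_0\eps^2))$ operations. For comparison, the worst-case guarantee for the exact algorithm of \cite{XM} is $2(C+1)!+1$ solutions of standard MDPs. These are analytical bounds; we report no numerical experiments.

\section{Discussion and Conclusion}\label{sec:end}

Given a simulator, known bounded rewards and a known bias-span bound, approximate global mean-variance optimization has the same minimax cost as optimizing the mean alone, up to logarithms. One model-free algorithm attains this cost in both samples and time. The local optima along the pseudo mean do not increase the cost, because each bisection doubles the number of intervals while halving the leading cost of each.

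The constants and logarithmic factors have not been optimized, and the constants are large. Three questions remain. The first is whether prior knowledge of $H$ can be removed. The second is whether the same saving is possible when the learner must plan its own exploration. The third concerns vector rewards. With a two-dimensional pseudo mean, \eqref{eq:total} gives $\tilde O(SAH\eps^{-5/2})$, and we do not know whether a model-free learner must pay this additional factor.

\end{document}
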